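# Zador's theorem for sparsely observed longitudinal data

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse longitudinal data, each subject is measured at a few times, and these times differ between subjects. Functional $k$-means nevertheless fits one list of $K$ curves to everyone. We ask how much is lost by sharing this list, compared with an oracle that chooses $K$ new centers for every set of measurement times. With $N$ random times per subject, we prove that the minimal expected loss is asymptotic to a constant times $K^{-2/N}$, and we identify the constant through a variational problem over stochastic processes. For Gaussian data, sharing is asymptotically free, whatever the mean and covariance. For two crossing clusters it is not, and over all distributions its cost is unbounded. With Gaussian data and measurement error, all but a vanishing fraction of the optimal centers leave every compact set of curves. We also obtain sharp asymptotics for a growing Walsh basis and for unequal numbers of measurements.

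## 1 Introduction

Longitudinal studies often record only a handful of measurements per subject, at irregular times. Individual curves cannot then be smoothed before clustering. Yamamoto and Terada (2024) proposed functional $k$-means (FKM) for this situation. Its centers are whole curves, but each subject is compared with them only at that subject's own measurement times.

The existing theory keeps the number $K$ of clusters fixed. Yamamoto and Terada proved consistency under a condition that requires the numbers of measurements to grow. For the finite-dimensional analogue, the $k$-POD method of Chi et al. (2016), Terada and Guan (2024) showed that the limiting loss differs from the $k$-means loss, and Guan (2026) obtained convergence rates and asymptotic normality.

Choosing $K$, however, requires knowing how the minimal loss depends on $K$. The jump statistic of Sugar and James (2003), one of the selectors suggested for FKM, is built on this dependence. For fully observed vectors the answer is Zador's theorem (Zador, 1982; Bucklew and Wise, 1982; Graf and Luschgy, 2000), recently extended to Bregman divergences (Boutoille and Pagès, 2026) and Carnot groups (Di Marco and Iacobelli, 2026). Luschgy and Pagès (2004) treated fully observed Gaussian curves. These results do not cover FKM, where the same $K$ curves must quantize a continuum of different projections.

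The closest work is that of Martinian et al. (2008) on coding when only the encoder knows which coordinates matter. For memoryless sources and blocks of length tending to infinity, they showed that the decoder's ignorance costs nothing. Here the block length $N$ is fixed and the coordinates are dependent, so both the shapes of the Voronoi cells and the compatibility of different projections affect the leading term. Point sets with good projections are also studied in experimental design, for the uniform distribution on a cube (Joseph et al., 2015; He, 2017).

We obtain three groups of results. First, we find the exact asymptotics of the minimal FKM loss, assuming only a density and a moment of order above two. Second, we characterize when shared centers do as well as an oracle that adapts its centers to the measurement times. They always do for Gaussian data, but they fail to for a simple two-cluster model. Third, we determine the effects of a finite Walsh basis and of a random number of measurements. To our knowledge, these questions have not been considered before.

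Section 2 sets up the problem, Section 3 states the theorems, and Section 4 gives examples. Section 5 discusses what remains open. The theorems are proved in the Appendix, and four lemmas are proved in the Supplementary Information.

## 2 Problem setting

Let $\mathbf T=(T_1,\dots,T_N)$ be uniform on $[0,1]^N$. A *process* will mean a jointly measurable real process on $[0,1]$ that is independent of $\mathbf T$. A subject with underlying process $X$ yields
$$Y_j=X(T_j)+\epsilon_j,\qquad j=1,\dots,N .$$
The errors are i.i.d., independent of $(X,\mathbf T)$, with mean zero and variance $\sigma^2\ge0$. We use the following assumption.

**(A)** The pair $(\mathbf T,\mathbf Y)$ has a density $p$ on $\mathcal E=[0,1]^N\times\mathbb R^N$, and $\mathbb E|Y_1|^{2+\eta}<\infty$ for some $\eta>0$.

A density exists whenever the errors have one, and also for noiseless processes such as Brownian motion.

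We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\|\cdot\|$ for the norm of $L_2=L_2[0,1]$, and $f(\mathbf t)=(f(t_1),\dots,f(t_N))$. For centers $\mathbf f=(f_1,\dots,f_K)\in L_2^K$, put
$$D_{\mathbf f}(\mathbf t,\mathbf y)=\min_k|\mathbf y-f_k(\mathbf t)|^2,\qquad \Psi_N(\mathbf f)=\frac1N\,\mathbb E D_{\mathbf f}(\mathbf T,\mathbf Y),\qquad W_K=\inf_{\mathbf f\in L_2^K}\Psi_N(\mathbf f).$$
Thus $\Psi_N$ is the expectation of the unpenalized FKM loss, and its limit as the number of subjects grows. A sequence $\mathbf f_K\in L_2^K$ is *asymptotically optimal* if $\Psi_N(\mathbf f_K)/W_K\to1$.

For a density $\rho$ on $\mathbb R^N$, let $v_K(\rho)=\inf_{\#A\le K}\int\operatorname{dist}^2(\mathbf y,A)\rho(\mathbf y)\,d\mathbf y$. Set $\gamma=N/(N+2)$. Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2) states that, if $\rho$ has a moment of order above two,
$$K^{2/N}v_K(\rho)\to q_N\Big(\int\rho^\gamma\Big)^{1/\gamma},\qquad q_N=\inf_K K^{2/N}v_K(1_{[0,1]^N})>0. \tag{1}$$
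Here $q_1=1/12$, and $q_2=5/(18\sqrt3)$ corresponds to hexagonal cells.

The oracle chooses $K$ points of $\mathbb R^N$ after seeing $\mathbf T$. Its loss is
$$W_K^\circ=\frac1N\int v_K\big(p(\mathbf t,\cdot)\big)\,d\mathbf t\le W_K .$$
Integrating (1), as justified in Section A.2, gives
$$K^{2/N}W_K^\circ\to\frac{q_N}{N}J^\circ,\qquad J^\circ=\int\Big(\int p(\mathbf t,\mathbf y)^\gamma d\mathbf y\Big)^{1/\gamma}d\mathbf t. \tag{2}$$
The corresponding density of centers is $\lambda^\circ(\mathbf t,\mathbf y)=p(\mathbf t,\mathbf y)^\gamma/\int p(\mathbf t,\cdot)^\gamma$. Let $\Lambda^\circ$ be the probability measure on $\mathcal E$ with this density.

For a process $Z$, let $\Lambda_Z$ be the law of $(\mathbf T,Z(\mathbf T))$. We write $\Lambda_{\mathbf f}$ when $Z$ is drawn uniformly from $f_1,\dots,f_K$. For a finite measure $\Lambda$ on $\mathcal E$, let $\lambda$ denote the density of its absolutely continuous part, and define
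$$J(\Lambda)=\int_{\mathcal E}p\,\lambda^{-2/N},\qquad J^*=\inf_Z J(\Lambda_Z),$$
with the convention $0\cdot\infty=0$.

## 3 Theoretical results

Sharing constrains the centers in two ways. Their distributions at different sets of times must be marginals of one process. Their local arrangements in different projections are also linked, because moving a curve at one time moves it in every projection involving that time. Our first theorem shows that only the former constraint affects the leading term.

**Theorem 1.** *Under (A), $0<J^*<\infty$ and*
$$\lim_{K\to\infty}K^{2/N}W_K=\frac{q_N}{N}J^* .$$

The factor $q_N$ is the optimal one in every dimension, including those in which its value is unknown. For $N=2$ it is about $0.160$, whereas square cells give $1/6$ and independent random points give $1/\pi$.

By (2), the asymptotic cost of sharing is the ratio $J^*/J^\circ$. We next determine when it equals one.

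**Theorem 2.** *Under (A), $W_K/W_K^\circ\to1$ if and only if $\Lambda^\circ$ is a weak limit of laws $\Lambda_{Z_i}$ of processes. In that case $\Lambda_{\mathbf f_K}\to\Lambda^\circ$ weakly for every asymptotically optimal sequence.*

This is a fixed-dimension counterpart of the criterion of Martinian et al. (2008), that some optimal codeword distribution be independent of the side information. Gaussian data satisfy it.

**Theorem 3.** *Assume (A). Let $X$ be Gaussian with mean $\mu$ and covariance $C$, and let the errors be $\mathcal N(0,\sigma^2)$. Put $\Sigma_{\mathbf t}=(C(t_i,t_j))_{i,j}+\sigma^2I$. Then*
$$W_K\sim W_K^\circ\sim\frac{2\pi q_N}{N}\Big(1+\frac2N\Big)^{1+N/2}\,\mathbb E\big[(\det\Sigma_{\mathbf T})^{1/N}\big]\,K^{-2/N}.$$
*If also $N\ge2$ and $\sigma>0$, then for every compact $\mathcal K\subset L_2$ and every asymptotically optimal sequence, only $o(K)$ of the centers lie in $\mathcal K$.*

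The last statement applies to the set of curves with prescribed bounds on $\|f\|$ and $\|f''\|$. It holds however smooth $X$ is, because the centers reproduce the measurement error.

FKM is computed with a finite basis. For $m$ a power of two, divide $[0,1]$ into $m$ equal *blocks*, and let $G_m$ be the space of functions constant on each block. This is the span of the first $m$ Walsh functions, which form a uniformly bounded orthonormal basis as Yamamoto and Terada require. Let $W_{K,m}=\inf_{\mathbf f\in G_m^K}\Psi_N(\mathbf f)$.

**Theorem 4.** *Under (A), as $K,m\to\infty$ at any relative speed,*
$$W_{K,m}=\Big\{\frac{q_N}NJ^*+o(1)\Big\}K^{-2/N}+\Big\{\frac{(N-1)\sigma^2}2+o(1)\Big\}\frac1m .$$
*In particular, for $N\ge2$ and $\sigma>0$, $W_{K,m}/W_K\to1$ if and only if $m/K^{2/N}\to\infty$.*

Finally, let $N\ge1$ be random and independent of the curve, the times and the errors. Put $\overline W_K=\inf_{\mathbf f\in L_2^K}\mathbb E\Psi_N(\mathbf f)$.

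**Theorem 5.** *(a) Suppose that $N$ has a largest possible value $d$ and that (A) holds for $d$ measurements. With $J_d^*$ the corresponding value of $J^*$,*
$$\overline W_K\sim \mathbb P(N=d)\,\frac{q_d}dJ_d^*\,K^{-2/d}.$$

*(b) Suppose that $N$ is unbounded, the errors are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $\mathbb E|Y_1|^{2+\eta}<\infty$ for some $\eta>0$. Then, whatever the law of $X$,*
$$\overline W_K\sim\sigma^2\,\mathbb E\big[K^{-2/N}\big].$$

## 4 Examples

Consider first Brownian motion without noise. Then $\det\Sigma_{\mathbf T}$ is the product of the first $N$ spacings of the ordered times, and a Dirichlet integral gives $\mathbb E(\det\Sigma_{\mathbf T})^{1/N}=\Gamma(1+1/N)^N/(N+1)$. With two measurements per subject, Theorem 3 yields
$$W_K\sim\frac{5\pi^2}{54\sqrt3}\,\frac1K .$$
For fully observed paths, the minimal loss is instead asymptotic to $2/(\pi^2\log K)$ (Luschgy and Pagès, 2004).

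Sharing can be costly when clusters are present.

**Proposition 6.** *Let $N\ge2$.*

*(a) Let $X=\pm\mu$ with equal probabilities, where $\mu$ is continuous, has a zero, and is not identically zero. If the errors are Gaussian with $\sigma>0$, then $\lim_K W_K/W_K^\circ>1$.*

*(b) The limit $\lim_KW_K/W_K^\circ$ is unbounded over bounded noiseless processes satisfying (A).*

The jump statistic raises the minimal loss to a negative power intended to make it roughly linear in $K$. For the population FKM loss, Theorem 5 shows that this power is $-d/2$, where $d$ is the *largest* number of measurements. Under the conditions of part (b), no power works. For example, if $N-1$ is Poisson with positive mean, minimizing $d\log d+2d^{-1}\log K$ over $d$ gives $\log\overline W_K\sim-2\sqrt{\log K\,\log\log K}$.

## 5 Conclusion

We have determined the minimal FKM loss for large $K$, including its constant. Shared curves can be locally as efficient as an optimal quantizer in almost every projection. The only remaining cost is that their distribution must come from a single process, and this cost vanishes for Gaussian data.

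Our results concern the population loss. They do not say how many subjects are needed for the empirical minimum to follow the same asymptotics, and the construction gives no useful rate for the remainder. It would also be of interest to find the analogue of Theorem 4 for Fourier and higher-order spline bases.

## A Appendix

### A.1 Proof of Theorem 1

We state four lemmas and prove them in the Supplementary Information. Let $\mathcal M$ be the set of vague limits of sequences $\Lambda_{Z_i}$. Every such sequence has a vaguely convergent subsequence. The $\mathbf t$-marginal of any $\Lambda\in\mathcal M$ is at most Lebesgue measure.

The first lemma is a version, with a parameter $\mathbf t$, of the classical point-density lower bound (Bucklew and Wise, 1982; Bouchitté et al., 2002).

**Lemma 7.** *Let $\mathbf f_i$ have $K_i\to\infty$ centers, and let $\Lambda_{\mathbf f_i}\to\Lambda$ vaguely. For every integrable $w\ge0$ on $\mathcal E$,*
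$$\liminf_iK_i^{2/N}\int wD_{\mathbf f_i}\ge q_N\int w\lambda^{-2/N}.$$

As in Pierce (1970), heavy-tailed random centers will control exceptional sets. Put $\nu=\eta/4$, and let $g_d(z)=c_d(1+|z|^2)^{-(d+\nu)/2}$ be the Student density on $\mathbb R^d$.

**Lemma 8.** *Let $\xi_0=0$, and let $\xi_1,\dots,\xi_n$ be i.i.d. with density $g_d$. For $0<\delta<1$ and $y\in\mathbb R^d$,*
$$\mathbb E\min_{0\le k\le n}|y-\xi_k|^2\le\frac{a_d}{(1-\delta)^2}\,n^{-2/d}\Big(|y|^2+\frac{5d}{\delta^2}\Big)^{1+\nu/d},$$
*where $a_d$ depends only on $d$ and $\nu$, and $a_d\to1$ as $d\to\infty$.*

Call a $G_L$-valued process *simple* if its vector of $L$ values is distributed as a finite mixture of uniform laws on cubes of a grid $(\theta+h\mathbb Z)^L$.

**Lemma 9.** *For every $\Lambda\in\mathcal M$ there are simple processes $Z_L\in G_L$, $L=2,4,8,\dots$, such that the densities $\lambda_L$ of the absolutely continuous parts of $\Lambda_{Z_L}$ converge to $\lambda$ almost everywhere.*

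**Lemma 10.** *Let $Z\in G_L$ be simple, and let $\lambda$ be the density of the absolutely continuous part of $\Lambda_Z$. If $w\ge0$ is integrable and vanishes outside $\{\lambda>0\}$, then*
$$\limsup_{K\to\infty}K^{2/N}\inf_{\mathbf f\in G_L^K}\int wD_{\mathbf f}\le q_N\int w\lambda^{-2/N}.$$

*Step 1: the variational problem.* Let $\Xi_m\in G_m$ take the value $\zeta_a/\chi$ on block $a$. Here the $\zeta_a$ are standard normal, $\chi^2$ is chi-squared with $\nu$ degrees of freedom, and all are independent. The values of $\Xi_m$ on any $d$ distinct blocks have density $g_d$.

Let $\Xi$ equal $\Xi_{2^\ell}$ with probability $1/\{\ell(\ell+1)\}$, $\ell\ge1$. Let $\ell(\mathbf t)$ be the first level at which the times lie in distinct blocks. The absolutely continuous part of $\Lambda_\Xi$ has density $\lambda_\Xi\ge g_N(\mathbf y)/\ell(\mathbf t)$. Since $\mathbb P(\ell(\mathbf T)>\ell)\le N^22^{-\ell}$, Hölder's inequality and (A) give
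$$J^*\le J(\Lambda_\Xi)\le c_N^{-2/N}\,\mathbb E\big[\ell(\mathbf T)^{2/N}(1+|\mathbf Y|^2)^{1+\nu/N}\big]<\infty .$$

Given $\Lambda\in\mathcal M$, mix the process $Z_L$ of Lemma 9 with $\Xi$ in proportions $1-\delta$ and $\delta$. By dominated convergence,
$$J^*\le\lim_L\int p\,\{(1-\delta)\lambda_L+\delta\lambda_\Xi\}^{-2/N}\le(1-\delta)^{-2/N}J(\Lambda).$$
Therefore
$$J(\Lambda)\ge J^*\quad\text{for all }\Lambda\in\mathcal M. \tag{A.1}$$

*Step 2: the lower bound.* Choose centers whose losses realize $\liminf_K K^{2/N}W_K$ along a subsequence, and pass to a vague limit of their laws. Lemma 7 with $w=p$, together with (A.1), gives $\liminf_K NK^{2/N}W_K\ge q_NJ^*$.

*Step 3: times in a common block.* Given $m$ and $\mathbf t$, let $\bar{\mathbf y}$ be obtained by replacing each $y_j$ with the mean of the coordinates whose times share a block with $t_j$. For $\mathbf f\in G_m^K$, orthogonality gives $D_{\mathbf f}(\mathbf t,\mathbf y)=|\mathbf y-\bar{\mathbf y}|^2+D_{\mathbf f}(\mathbf t,\bar{\mathbf y})$. Hence
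$$\Psi_N(\mathbf f)=r_m+N^{-1}\mathbb ED_{\mathbf f}(\mathbf T,\bar{\mathbf Y}),\qquad r_m=N^{-1}\mathbb E|\mathbf Y-\bar{\mathbf Y}|^2. \tag{A.2}$$

A block containing $b$ of the times contributes $b^{-1}\sum_{i<j}(y_i-y_j)^2$ to $|\mathbf y-\bar{\mathbf y}|^2$, the sum being over pairs in that block. With $\Pi_m$ the orthogonal projection onto $G_m$,
$$\mathbb E\big[(Y_1-Y_2)^2;\ T_1,T_2\text{ share a block}\big]=\frac2m\big(\sigma^2+\mathbb E\|X-\Pi_mX\|^2\big).$$
On this event $b-2$ is binomial with parameters $(N-2,1/m)$, independently of $(Y_1,Y_2)$. Summing over pairs and using $\mathbb E\|X-\Pi_mX\|^2\to0$, we obtain
$$r_m=\{(N-1)\sigma^2/2+o(1)\}/m. \tag{A.3}$$

Let $\mathbf g$ consist of the zero function and $n$ independent copies of $\Xi_m$. Apply Lemma 8 with $\delta=1/2$ to the vector of means over the $d\le N$ occupied blocks. For every $m,\mathbf t,\mathbf y$, this gives
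$$\mathbb E D_{\mathbf g}(\mathbf t,\bar{\mathbf y})\le n^{-2/N}H(\mathbf y),\qquad H(\mathbf y)=C_{N,\eta}(1+|\mathbf y|)^{2+\eta}. \tag{A.4}$$

*Step 4: the upper bound.* Fix $\Lambda=\Lambda_Z$ with $J(\Lambda)<\infty$, and fix $0<\delta<1$. Take $\lambda_L$ from Lemma 9 and set $B_L=\{\lambda_L>(1-\delta)\lambda\}$. Almost everywhere on $\{p>0\}$ we have $0<\lambda<\infty$, so $\int_{B_L^c}pH\to0$.

Choose $\lfloor(1-\delta)K\rfloor$ centers by Lemma 10, applied to $Z_L$ and $w=p1_{B_L}$. They belong to $G_m$ for all $m\ge L$. Add the centers $\mathbf g$ with $n=\lfloor\delta K\rfloor-1$. In (A.2), use the first group on $B_L$ and the second on $B_L^c$, and average over $\mathbf g$. This yields
$$\limsup_{K}\ \sup_{m\ge L}NK^{2/N}(W_{K,m}-r_m)\le\frac{q_NJ(\Lambda)}{(1-\delta)^{4/N}}+\delta^{-2/N}\int_{B_L^c}pH .$$
Let $L\to\infty$, then $\delta\to0$, and take the infimum over $Z$. We obtain
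$$\lim_{L}\ \limsup_{K}\ \sup_{m\ge L}NK^{2/N}(W_{K,m}-r_m)\le q_NJ^*. \tag{A.5}$$
Since $W_K\le W_{K,m}$ and $r_m\to0$, we have $W_K\le\sup_{m\ge L}(W_{K,m}-r_m)$. This proves the limit. Positivity of $J^*$ follows from $W_K\ge W_K^\circ$ and (2). ∎

### A.2 Proof of Theorem 2

Lemma 8 gives $v_K(p(\mathbf t,\cdot))\le(K-1)^{-2/N}\int p(\mathbf t,\mathbf y)H(\mathbf y)\,d\mathbf y$. Thus (2) follows from (1) by dominated convergence.

Direct substitution shows that $J(\Lambda^\circ)=J^\circ$. If $\Lambda^\circ$ is a weak limit of laws of processes, (A.1) gives $J^*\le J^\circ$. Hence $W_K/W_K^\circ\to1$.

Conversely, suppose that $J^*=J^\circ$. Let $\mathbf f_K$ be asymptotically optimal, and let $\Lambda$ be any subsequential vague limit of $\Lambda_{\mathbf f_K}$. By Lemma 7, $J(\Lambda)\le J^\circ$. Since $p^\gamma=(p\lambda^{-2/N})^\gamma\lambda^{1-\gamma}$, Hölder's inequality gives
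$$\Big(\int p^\gamma\Big)^{1/\gamma}\le\Big(\int p\lambda^{-2/N}\Big)\Big(\int\lambda\Big)^{2/N} \tag{A.6}$$
over any common domain of integration.

Apply (A.6) in $\mathbf y$ for fixed $\mathbf t$, recalling that $\int\lambda(\mathbf t,\cdot)\le1$. The bound $J(\Lambda)\le J^\circ$ forces equality in (A.6), and $\int\lambda(\mathbf t,\cdot)=1$, for almost every $\mathbf t$. The equality case of Hölder's inequality gives $\lambda=\lambda^\circ$. As $\Lambda$ has mass at most one, $\Lambda=\Lambda^\circ$. All subsequential vague limits are therefore this probability measure, so $\Lambda_{\mathbf f_K}\to\Lambda^\circ$ weakly. ∎

### A.3 Proof of Theorem 3

By (A), $\Sigma_{\mathbf t}$ is nonsingular for almost every $\mathbf t$. Then $\lambda^\circ(\mathbf t,\cdot)$ is the density of $\mathcal N(\mu(\mathbf t),\Sigma_{\mathbf t}/\gamma)$, and
$$\Big(\int p(\mathbf t,\cdot)^\gamma\Big)^{1/\gamma}=2\pi\gamma^{-1-N/2}(\det\Sigma_{\mathbf t})^{1/N}.$$
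Let $\zeta^{(m)}\in G_m$ have i.i.d. standard normal values, independent of $X$, and set
$$Z_m=\mu+\gamma^{-1/2}(X-\mu+\sigma\zeta^{(m)}).$$
Whenever the times lie in distinct blocks, $Z_m(\mathbf t)$ has the law $\mathcal N(\mu(\mathbf t),\Sigma_{\mathbf t}/\gamma)$. Thus $\Lambda_{Z_m}\to\Lambda^\circ$ in total variation. Theorem 2 and (2) prove the first assertion.

For the second, let $\beta_K$ be the fraction of centers in $\mathcal K$. Fix $a>0$ and consider the closed sets
$$O_h=\{|t_1-t_2|\le h\},\qquad F_h=O_h\cap\{|y_1-y_2|\le a\}.$$
Given $O_h$, each of $T_1,T_2$ has density at most two. The seminorms $\mathbb E[\{f(T_1)-f(T_2)\}^2\mid O_h]^{1/2}$ are therefore at most $2\sqrt2\|f\|$. As $h\to0$, they tend to zero for continuous $f$, and hence uniformly on $\mathcal K$. For small $h$, Markov's inequality gives $\Lambda_{\mathbf f_K}(F_h)\ge\beta_K\mathbb P(O_h)/2$.

Under $\Lambda^\circ$ and given $\mathbf t$, the difference $y_1-y_2$ is normal with variance at least $2\sigma^2$. By Theorem 2,
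$$\limsup_K\Lambda_{\mathbf f_K}(F_h)\le\Lambda^\circ(F_h)\le\mathbb P(O_h)\,a/\sigma .$$
Thus $\limsup_K\beta_K\le2a/\sigma$ for every $a>0$. ∎

### A.4 Proof of Theorem 4

By (A.3) and (A.5), it remains to show that $\liminf NK^{2/N}(W_{K,m}-r_m)\ge q_NJ^*$. Along any sequence $K,m\to\infty$, choose $\mathbf f\in G_m^K$ with loss within $o(K^{-2/N})$ of $W_{K,m}$. Pass to a subsequence with $\Lambda_{\mathbf f}\to\Lambda$ vaguely.

Let $B_\delta\subset\mathcal E$ be the set on which the times are pairwise more than $\delta$ apart. If $m>1/\delta$, then $\bar{\mathbf y}=\mathbf y$ on $B_\delta$. By (A.2) and Lemma 7,
$$\liminf NK^{2/N}(W_{K,m}-r_m)\ge q_N\int_{B_\delta}p\lambda^{-2/N}$$
along this subsequence. Let $\delta\to0$ and apply (A.1). ∎

### A.5 Proof of Theorem 5

(a) For the lower bound, keep only the term $N=d$ and apply Theorem 1. For the upper bound, combine $\lfloor(1-\delta)K\rfloor$ nearly optimal centers for $d$ measurements with $\lfloor\delta K/d\rfloor$ nearly optimal centers for each smaller number. Assumption (A) passes to smaller numbers, so their losses are $o(K^{-2/d})$ by Theorem 1. Now let $\delta\to0$.

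(b) Given $N=d$, the curve and the times, $\mathbf Y$ is normal with covariance $\sigma^2I$. The Gaussian rate-distortion bound (Cover and Thomas, 2006, Chapter 10) states that any $K$ points leave a mean squared error per coordinate of at least $\sigma^2K^{-2/d}$. This proves the lower bound.

The upper bound uses a spherically symmetric random code, in the spirit of Lapidoth (1997). Fix $0<\delta<1$. Choose bounded functions $h_1,\dots,h_M$ with $\mathbb E\min_a\|X-h_a\|^2\le\delta$, and let $h_X$ be one nearest to $X$. The coordinates of $\mathbf Y'=\mathbf Y-h_X(\mathbf T)$ are identically distributed. They have a finite moment of order $2+\eta$, and $\mathbb E(Y_1')^2\le\sigma^2+\delta$.

For $K\ge4M$, let $n=\lfloor K/M\rfloor-1\ge K/(2M)$. Use the centers $h_a+\delta^2\xi_k$, where $\xi_0=0$ and $\xi_1,\dots,\xi_n$ are independent copies of $\Xi_m$. On the event that two times share a block, bound the loss by $|\mathbf Y'|^2/N$. This contribution vanishes as $m\to\infty$. On the complementary event, apply Lemma 8 to $\mathbf Y'/\delta^2$ and then Jensen's inequality. We obtain $\overline W_K\le\mathbb E[b_NK^{-2/N}]$, where
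$$b_d=\frac{a_d}{(1-\delta)^2}\Big(\frac d{\delta^4}\Big)^{\nu/d}(2M)^{2/d}\ \mathbb E\{(Y_1')^2+5\delta^2\}^{1+\nu/d}.$$
These numbers are finite and do not depend on $K$. Moreover,
$$\limsup_{d\to\infty}b_d\le(\sigma^2+\delta+5\delta^2)/(1-\delta)^2.$$
Since $N$ is unbounded, $K^{-2/d}=o(\mathbb EK^{-2/N})$ for each fixed $d$. Hence $\limsup_K\overline W_K/\mathbb EK^{-2/N}\le\limsup_db_d$. Let $\delta\to0$. ∎

### A.6 Proof of Proposition 6

(a) By scaling, take $\sigma=1$. Under every $\Lambda_Z$, the pair $(t_1,y_1)$ is independent of $(t_2,\dots,t_N)$. Weak limits inherit this property. By Theorem 2, it suffices to show that $\Lambda^\circ$ lacks it.

For fixed $\mathbf t$, the density $p$ is proportional to $e^{-|\mathbf y|^2/2}\cosh(\mu(\mathbf t)^\top\mathbf y)$. Under $\Lambda^\circ$, the conditional density of $y_1$ given $\mathbf t$ is therefore proportional to
$$e^{-\gamma y_1^2/2}\,\mathbb E\cosh^\gamma(\mu(t_1)y_1+b\zeta),\qquad b^2=\gamma^{-1}\sum_{j\ge2}\mu(t_j)^2,$$
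where $\zeta$ is standard normal. This conditional density is continuous in $(\mathbf t,y_1)$, so independence would make it free of $t_2,\dots,t_N$ for every $t_1$.

Fix $t_1$ with $\mu(t_1)\ne0$. Both $b=0$ and some $b>0$ occur, so $\mathbb E\cosh^\gamma(x+b\zeta)/\cosh^\gamma x$ would be constant in $x$. Its value at zero is $\mathbb E\cosh^\gamma(b\zeta)$, and its limit as $x\to\infty$ is $\mathbb Ee^{\gamma b\zeta}=\mathbb E\cosh(\gamma b\zeta)$. The former is strictly larger, by strict concavity of $s\mapsto s^\gamma$. This is a contradiction.

(b) Let $U(t)\in(0,1)$ be the standard normal distribution function applied to a Brownian motion. For almost every $\mathbf t$, the vector $U(\mathbf t)$ has a density $\rho_{\mathbf t}$. Put $\psi(\mathbf t)=\int\rho_{\mathbf t}^\gamma\in(0,1]$.

Fix a dyadic rational $\theta\in(0,1)$. For a large power of two $L$, let $A_1,\dots,A_M$ be all unions of $\theta L$ of the $L$ blocks. Let $s_a$ equal $1$ on $A_a$ and $\delta\in(0,1)$ elsewhere. Define
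$$X(t)=a+s_a(t)U(t),$$
with $a$ uniform on $\{1,\dots,M\}$ and independent of $U$. With $\sigma=0$, assumption (A) holds, and
$$\int_{(a,a+1)^N}p(\mathbf t,\cdot)^\gamma=M^{-\gamma}\psi(\mathbf t)\prod_js_a(t_j)^{1-\gamma}.$$
Let $\pi_L(\mathbf t)$ be the fraction of indices $a$ with $\mathbf t\in A_a^N$. As $\delta\to0$, it follows that $J^\circ\to M^{2/N}\int(\psi\pi_L)^{1/\gamma}$.

Put $B=\bigcup_aA_a^N\times(a,a+1)^N$. Every process $Z$ satisfies
$$\Lambda_Z(B)=\mathbb E\sum_a\big|\{t\in A_a:Z(t)\in(a,a+1)\}\big|^N\le\theta^{N-1},$$
because the sets in the sum are disjoint and each has measure at most $\theta$. Applying (A.6) on $B$ gives, for every $\delta$,
$$J^*\ge\theta^{-2(N-1)/N}M^{2/N}\Big(\int\psi\pi_L\Big)^{1/\gamma}.$$
As $L\to\infty$, $\pi_L\to\theta^N$ almost everywhere. The supremum of $J^*/J^\circ$ is thus at least $\theta^{-2(N-1)/N}(\int\psi)^{1/\gamma}/\int\psi^{1/\gamma}$. Let $\theta\to0$. ∎

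## References

Bouchitté, G., Jimenez, C., and Rajesh, M. (2002). Asymptotique d'un problème de positionnement optimal. *C. R. Math. Acad. Sci. Paris*, 335:853–858.

Boutoille, G. and Pagès, G. (2026). Zador theorem for optimal quantization with respect to Bregman divergences. arXiv:2604.02354.

Bucklew, J. A. and Wise, G. L. (1982). Multidimensional asymptotic quantization theory with $r$th power distortion measures. *IEEE Trans. Inform. Theory*, 28:239–247.

Chi, J. T., Chi, E. C., and Baraniuk, R. G. (2016). $k$-POD: A method for $k$-means clustering of missing data. *Amer. Statist.*, 70:91–99.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edition. Wiley.

Di Marco, M. and Iacobelli, M. (2026). Quantization of measures in Carnot groups. arXiv:2606.09373.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

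Guan, X. (2026). Statistical properties of $k$-means clustering for data missing completely at random. arXiv:2607.01945.

He, X. (2017). Lattice-based designs possessing quasi-optimal separation distance on all projections. arXiv:1709.02062.

Joseph, V. R., Gul, E., and Ba, S. (2015). Maximum projection designs for computer experiments. *Biometrika*, 102:371–380.

Kahn, J. (1996). A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Structures Algorithms*, 8:149–157.

Lapidoth, A. (1997). On the role of mismatch in rate distortion theory. *IEEE Trans. Inform. Theory*, 43:38–47.

Luschgy, H. and Pagès, G. (2004). Sharp asymptotics of the functional quantization problem for Gaussian processes. *Ann. Probab.*, 32:1574–1599.

Martinian, E., Wornell, G. W., and Zamir, R. (2008). Source coding with distortion side information. *IEEE Trans. Inform. Theory*, 54:4638–4665.

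Pierce, J. N. (1970). Asymptotic quantizing error for unbounded random variables. *IEEE Trans. Inform. Theory*, 16:81–83.

Sugar, C. A. and James, G. M. (2003). Finding the number of clusters in a dataset: An information-theoretic approach. *J. Amer. Statist. Assoc.*, 98:750–763.

Terada, Y. and Guan, X. (2024). Some notes on the $k$-means clustering for missing data. arXiv:2410.00546.

Yamamoto, M. and Terada, Y. (2024). $K$-means clustering for sparsely observed longitudinal data. arXiv:2411.08256.

Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory*, 28:139–149.

# Supplementary Information

## S.1 Proof of Lemma 7

Pass to a subsequence along which the lower limit is a limit. Fix $\delta>0$, and add a grid to the projected centers:
$$A_i(\mathbf t)=\{f_{ik}(\mathbf t):k\le K_i\}\cup(\delta K_i)^{-1/N}\mathbb Z^N,\qquad u_i(\mathbf t,\mathbf y)=K_i^{2/N}\operatorname{dist}^2(\mathbf y,A_i(\mathbf t)).$$
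Then $u_i\le K_i^{2/N}D_{\mathbf f_i}$ and $u_i\le N\delta^{-2/N}$. Along a further subsequence, $u_i$ converges weak-star in $L_\infty(\mathcal E)$ to some $u$.

Take closed cubes $I\subset[0,1]^N$ and $B\subset\mathbb R^N$, and a larger closed cube $B'$ concentric with $B$. For large $i$ and every $\mathbf t$, each point of $B$ has its nearest point of $A_i(\mathbf t)$ in $B'$. Put $n_i(\mathbf t)=\#(A_i(\mathbf t)\cap B')$. The definition of $q_N$ as an infimum gives
$$\frac1{|B|}\int_Bu_i(\mathbf t,\cdot)\ge q_N\Big(\frac{n_i(\mathbf t)}{K_i|B|}\Big)^{-2/N}.$$
Since $I\times B'$ is compact, vague convergence gives
$$\limsup_iK_i^{-1}\int_In_i\le\Lambda(I\times B')+\delta|I||B'|.$$
Average over $I$, apply Jensen's inequality, let $i\to\infty$, and shrink $B'$ to $B$. We obtain
$$\frac1{|I\times B|}\int_{I\times B}u\ge q_N\Big(\frac{\Lambda(I\times B)}{|I\times B|}+\delta\Big)^{-2/N}.$$
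By the differentiation theorem for measures, $u\ge q_N(\lambda+\delta)^{-2/N}$ almost everywhere. The limit in question is therefore at least $\int wu\ge q_N\int w(\lambda+\delta)^{-2/N}$. Let $\delta\to0$ and use monotone convergence. ∎

## S.2 Proof of Lemma 8

Let $\omega_d$ be the volume of the unit ball, and put $b=c_d(|y|^2+5d/\delta^2)^{-(d+\nu)/2}$. We claim that
$$\mathbb P(|\xi_1-y|\le u)\ge b\,\omega_d(1-\delta)^du^d\qquad(0\le u\le|y|).$$
If $|y|\le\sqrt d/\delta$, then $1+|z|^2\le5d/\delta^2$ on the ball of radius $u$ about $y$, so $g_d\ge b$ there.

Otherwise, the ball of radius $(1-\delta)u$ about $y$ lies in $\{|z|>\sqrt d\}$. On this set $g_d$ is subharmonic, because
$$\Delta g_d(z)=(d+\nu)\,\frac{(2+\nu)|z|^2-d}{(1+|z|^2)^2}\,g_d(z).$$
Its average over that ball is thus at least $g_d(y)\ge b$. This proves the claim.

Since $\xi_0=0$, the minimum distance is at most $|y|$. Hence
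$$\mathbb E\min_k|y-\xi_k|^2\le\int_0^\infty2u\,e^{-nb\omega_d(1-\delta)^du^d}du=\frac{\Gamma(1+2/d)}{(1-\delta)^2}(nb\omega_d)^{-2/d}.$$
This is the stated bound with $a_d=\Gamma(1+2/d)(c_d\omega_d)^{-2/d}$. Finally, $c_d\omega_d=\Gamma(\frac{d+\nu}2)/\{\Gamma(\frac\nu2)\Gamma(\frac d2+1)\}$ has order $d^{\nu/2-1}$, so $a_d\to1$. ∎

## S.3 Proof of Lemma 9

Let $\Lambda_{Z^{(i)}}\to\Lambda$ vaguely. Choose $\theta$ so that $\Lambda\{y_j\in\theta+\mathbb Q\}=0$ for all $j$; only countably many values are excluded.

A *cell* of level $L$ is a cube $I_{a_1}\times\dots\times I_{a_N}\times B$ of the following kind. The $I_{a_j}$ are distinct blocks of length $1/L$, and $B$ is a cube of the grid $(\theta+L^{-1}\mathbb Z)^N$ whose closure lies in $(-L,L)^N$. There are finitely many cells of level $L$, and their boundaries are $\Lambda$-null. We can therefore choose $i=i(L)$ with $|\Lambda_{Z^{(i)}}(C)-\Lambda(C)|\le|C|/L$ for every such cell $C$.

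Draw independent uniform points $U_a\in I_a$, $a=1,\dots,L$, independently of $Z^{(i)}$. Clip each $Z^{(i)}(U_a)$ to $[-L,L]$, and replace it by a fresh uniform point of the grid interval containing it. Let $Z_L$ take the resulting value on $I_a$.

This process is simple, and $\lambda_L=\Lambda_{Z^{(i)}}(C)/|C|$ on each cell $C$. Almost every point of $\mathcal E$ lies in a cell of level $L$ for all large $L$. Along these cells, $\Lambda(C)/|C|\to\lambda$ almost everywhere by the differentiation theorem. ∎

## S.4 Proof of Lemma 10

We place a nearly optimal quantizer in each projection and then join the points of these quantizers into curves. The joining uses the following form of the Frankl–Rödl–Pippenger theorem.

> **Kahn (1996, Theorem 1.2).** For every integer $s\ge1$ and every $\beta>0$ there is $\alpha>0$ with the following property. Let a finite hypergraph have edges of size at most $s$, with weights $x(e)\ge0$. Suppose that the edges containing any one vertex have total weight at most $1$, and those containing any two distinct vertices have total weight below $\alpha$. Then there are at least $(1-\beta)\sum_ex(e)$ pairwise disjoint edges.

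Identify $G_L$ with $\mathbb R^L$, and let $h$ be the grid spacing of $Z$. The density $\lambda$ vanishes when two times share a block, so we may assume $L\ge N$. Below, $S$ ranges over the $s=\binom LN$ sets of $N$ blocks. Let $\lambda_S$ be the density of the subvector $Z_S$.

Order the coordinates of $\mathbf y$ by their blocks, and integrate $w$ over the times occupying $S$. This gives an integrable $w_S\ge0$ on $\mathbb R^S$ that vanishes outside $\{\lambda_S>0\}$. If $A\subset\mathbb R^L$ is the set of centers and $A_S$ its projection, then
$$\int wD_{\mathbf f}=\sum_S\int w_S\operatorname{dist}^2(\cdot,A_S),\qquad\int w\lambda^{-2/N}=\sum_S\int w_S\lambda_S^{-2/N}.$$
Fix $\delta>0$. Implied constants below may depend on $Z$ and $\delta$, but not on $K$ or on the shifts.

*Step 1: a pattern that tolerates shifts.* By (1), for large $n$ there are distinct points $a_1,\dots,a_n\in(0,1)^N$ whose root mean square distance from a uniform point of the cube is at most $(q_N^{1/2}+\delta)n^{-1/N}$. Surround them by disjoint congruent balls $R_1,\dots,R_n$ inside the cube, of radius at most $\delta n^{-1/N}$. Let $\kappa>0$ be their total volume.

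Let $F$ be a $\delta n^{-1/N}$-net of the boundary of the cube, as in the usual proof of Zador's theorem. It needs $O(n^{1-1/N})$ points, so we fix $n$ large enough that $\#F\le\delta n$.

For every shift $u$ and all choices of $b_i\in R_i+u\pmod 1$, we have
$$\int_{[0,1]^N}\operatorname{dist}^2\big(y,F\cup\{b_1,\dots,b_n\}\big)\,dy\le(q_N^{1/2}+3\delta)^2n^{-2/N}. \tag{S.1}$$
Indeed, the root mean square distance to $\{b_i\}$ in the torus metric is at most $(q_N^{1/2}+2\delta)n^{-1/N}$. If a shortest torus path from $y$ to $\{b_i\}$ meets the boundary of the cube, then $\operatorname{dist}(y,F)$ exceeds its length by at most $\delta n^{-1/N}$. Otherwise the path is a Euclidean segment in the cube.

*Step 2: a weighted hypergraph.* Consider a grid cube in $\mathbb R^S$ on which $\lambda_S$ equals $c>0$. Cut it into $\lfloor h(Kc/n)^{1/N}\rfloor^N$ congruent cubes, called *tiles of type $S$*. Each tile $\tau$ has side $O(K^{-1/N})$, and $Kc|\tau|/n\to1$ uniformly.

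In each tile place a scaled copy of the sets $R_i+u_\tau\pmod1$. The shifts $u_\tau$ are uniform and independent over all tiles of all types. Call these sets *regions*. There are $(1+o(1))K$ regions of each type, and each region $R$ of type $S$ satisfies
$$\mathbb P(Z_S\in R)=(1+o(1))\,\kappa/K. \tag{S.2}$$

The regions are the vertices of the hypergraph. A choice $e=(R_S)_S$ of one region of each type receives the weight
$$x(e)=K\kappa^{-s}\,\mathbb P(Z_S\in R_S\text{ for all }S),$$
and it is an edge if this weight is positive.

Let $R$ have type $S$, and let $S'\ne S$. Choose a block $a\in S'\setminus S$. The law of $Z$ is a mixture of product laws, so given $Z_S\in R$, the coordinate $Z_a$ has density at most $1/h$. For every tile $\tau'$ of type $S'$, it follows that
$$\mathbb P(Z_{S'}\in\tau'\mid Z_S\in R)=O(K^{-1/N}). \tag{S.3}$$
Distinct regions of the same type share no edge. By (S.2) and (S.3), the edges containing any two distinct vertices therefore have total weight $O(K^{-1/N})$.

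*Step 3: almost all degrees are close to one.* Let $U_S$ be the union of the regions of type $S$. For a region $R$ of type $S$, (S.2) gives
$$\deg R:=\sum_{e\ni R}x(e)=(1+o(1))\,\Theta_R,\qquad \Theta_R=\mathbb E_Z\Big[\prod_{S'\ne S}\kappa^{-1}1\{Z_{S'}\in U_{S'}\}\ \Big|\ Z_S\in R\Big].$$
Fix the shifts of type $S$ and average over the others. A given point of a tile is covered by a region with probability $\kappa$, and these events are independent for different tiles. Hence $\mathbb E\Theta_R=1$.

To compute $\mathbb E\Theta_R^2$, take two independent copies $Z,Z'$ from the conditional law. If $Z_{S'}$ and $Z'_{S'}$ lie in different tiles for all $S'\ne S$, the product of the two integrands has mean one over the shifts. By (S.3), the remaining case has probability $O(K^{-1/N})$, and the product never exceeds $\kappa^{-2s}$. Thus $\operatorname{Var}\Theta_R=O(K^{-1/N})$.

Summing over the $O(K)$ vertices, we can fix shifts for which
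$$\sum_R|\deg R-1|=o(K).$$
Summing the degrees of one type then gives $\sum_ex(e)=(1+o(1))K$. Define $x'(e)=x(e)/\max\{1,\max_{R\in e}\deg R\}$. All $x'$-degrees are at most one, and
$$\sum_e\{x(e)-x'(e)\}\le\sum_R(\deg R-1)_+=o(K).$$
Kahn's theorem now gives $(1+o(1))K$ disjoint edges. They cover all but $o(K)$ vertices.

*Step 4: the centers.* For each selected edge $(R_S)_S$, choose $z\in\mathbb R^L$ with $z_S\in R_S$ for all $S$. Such a point exists because the edge has positive weight. For each uncovered region, add one point of $\mathbb R^L$ that projects into it. For each tile, also add points that project onto its scaled copy of $F$. The resulting set $A$ has at most $(1+s\delta+o(1))K$ points.

On each tile of type $S$, the function $K^{2/N}\operatorname{dist}^2(\cdot,A_S)$ is bounded by a constant independent of $K$. By (S.1), its average over the tile is at most $(1+o(1))(q_N^{1/2}+3\delta)^2\lambda_S^{-2/N}$. Replacing $w_S$ by its tile averages changes it by $o(1)$ in $L_1$. Therefore
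$$\limsup_KK^{2/N}\int w_S\operatorname{dist}^2(\cdot,A_S)\le(q_N^{1/2}+3\delta)^2\int w_S\lambda_S^{-2/N}.$$
Sum over $S$. Running the construction with $\lfloor K/(1+2s\delta)\rfloor$ in place of $K$ uses at most $K$ centers for large $K$, and multiplies the bound by $(1+2s\delta)^{2/N}$. Letting $\delta\to0$ proves the lemma. ∎
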